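# Weighted Low Rank Approximation in Nearly Linear Time under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an incoherent rank-$k$ matrix $M^*\in\mathbb R^{n\times n}$ from $W\circ(M^*+N)$, where $N$ is noise and $W$ is a fixed non-negative weight matrix with $\|W-\mathbf 1\mathbf 1^\top\|\le\gamma n$. Song, Ye, Yin and Zhang obtain spectral error $O(k\tau/\alpha)\|W\circ N\|+\epsilon$ in time $\widetilde O((\|W\|_0k+nk^3)\log(1/\epsilon))$. Here $\|W\|_0$ counts the nonzero weights, $\tau$ is the condition number of $M^*$, and $\alpha$ measures the non-degeneracy of $W$. Their leading term is the cost of evaluating the objective entry by entry.

We go below this cost by a factor of $k$. Under weaker hypotheses, our algorithm runs in time $\widetilde O(\|W\|_0\log(1/\epsilon))$. An extra term appears only when $W$ is dense and the rank is large, and the total never exceeds the earlier bound. The spectral error falls to $O(\sqrt k/\alpha)\|W\circ N\|+\epsilon$, which is optimal up to a constant for $\alpha\le1/2$. We also give a nearly linear time algorithm with Frobenius error $O(k/\alpha)\|W\circ N\|+\epsilon$ that allows arbitrary noise and any condition number. It needs only $\gamma\le c\alpha/(\mu k)$, where $\mu$ is the incoherence.

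## 1 Introduction

In weighted low rank approximation, one fits a rank-$k$ matrix to data $M\in\mathbb R^{n\times n}$, and a matrix $W\in\mathbb R_{\ge0}^{n\times n}$ specifies how much each entry matters. Boolean weights give matrix completion. The general problem is NP-hard already for $k=1$ [GG11].

Li, Liang and Risteski [LLR16] identified a tractable recovery model. The data is $M=M^*+N$ with $M^*$ incoherent of rank $k$. The weights are deterministic, spectrally close to the all-ones matrix, and non-degenerate. They proved that alternating minimization reaches spectral error $O(k\tau/\alpha)\|W\circ N\|+\epsilon$ in $O(\log(1/\epsilon))$ iterations, each costing $O(\|W\|_0k^2+nk^3)$.

Song, Ye, Yin and Zhang [SYYZ25] lowered the cost per iteration to $\widetilde O(\|W\|_0k+nk^3)$ with sketched preconditioners. To our knowledge, theirs is the fastest algorithm in this model. Their bound matches the $\|W\|_0k$ operations used to evaluate a rank-$k$ factorization on the support of $W$. Their theorem requires $\gamma$ to be polynomially small in $n$, and they ask whether this can be avoided.

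The input, however, consists of only $O(\|W\|_0)$ numbers. This leads to our question:

> *Can the ground truth be recovered, with no loss in accuracy, in roughly the time it takes to read the input?*

We show that it can.

**Theorem 1.1** (Informal version of Theorem 4.5). *Suppose that $\|W\|_0\le n^2/2$ or $n\ge\mu k^3/\alpha^2$. Under hypotheses weaker than those of [SYYZ25], one can compute in time $\widetilde O(\|W\|_0\log(1/\epsilon))$ a matrix $\widetilde M$ of rank at most $k$ that, with high probability, satisfies*
$$\|\widetilde M-M^*\|\le O(\sqrt k/\alpha)\|W\circ N\|+\epsilon .$$
*Frobenius error $O(k/\alpha)\|W\circ N\|+\epsilon$ is achievable in the same time for every $N$, provided that $\gamma\le c\alpha/(\mu k)$.*

**Algorithm 1** (Main algorithm). The parameter $s\in[1,k]$ trades time for accuracy, and $\kappa$ is a small absolute constant.

1. Set $L\gets0$, $\eta\gets\sqrt k$, $p\gets s/k$ and $\chi\gets\kappa\alpha$.
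2. While $\eta>\epsilon$, run the following stage.
   - Let $P,Q$ be orthonormal bases of the column and row spaces of $L$. Write $\Delta=M^*-L$.
   - Produce $O(\log n+\log\log(1/\epsilon))$ independent candidates $L+\widehat XQ^\top+P\widehat Y^\top(I-QQ^\top)+Z$. Here $\widehat X\approx\Delta Q$ and $\widehat Y\approx\Delta^\top P$ come from Lemma 4.2, and $Z\approx(I-PP^\top)\Delta(I-QQ^\top)$ comes from Lemma 4.3.
   - Take the median candidate (Fact 2.3), truncate its SVD to rank $k$, and apply Flatten (Lemma 4.4). Call the result $L'$.
   - If $\|L'-L\|_F\le2\eta$, set $L\gets L'$. In either case, halve $\eta$.
3. Return $L$.

**Remark 1.2.** Algorithm 1 is not an alternating minimization. It gives the Frobenius bound, and one further regression step (Appendix F) gives the spectral bound.

**Roadmap.** Section 2 fixes the notation and the model. Section 3 explains the ideas and their origins. Section 4 states the results and compares them with earlier work. Section 5 concludes. All proofs are in the appendix.

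## 2 Preliminary

### 2.1 Notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_{2,\infty}$ for the largest Euclidean norm of a row $A_{i,:}$. For a vector $a$, $\|a\|$ is its Euclidean norm and $D_a=\mathrm{diag}(a)$. The entrywise product is $\circ$.

The notation $\widetilde O$ hides powers of $\log n$ and $\log\log(1/\epsilon)$. We count operations on real numbers and charge $O(nk^2)$ for the SVD of an $n\times O(k)$ matrix. Low rank matrices are stored in factored form.

Fix a sufficiently small absolute constant $\zeta>0$, and put
$$K=\zeta^{-4},\qquad\kappa=\zeta^6,\qquad\ell=\lceil10\ln(n/\kappa)\rceil .$$
In the error bounds of lemmas, the constants in $O(\cdot)$ do not depend on $\zeta$. "With high probability" (w.h.p.) means with failure probability at most $(\kappa/n)^5$.

### 2.2 Standard Tools

**Fact 2.1** (Matrix Bernstein [Tro12]). Let $Z_1,Z_2,\dots$ be finitely many independent random matrices with at most $n$ rows and columns. Suppose that $\|Z_j\|\le R$, and that $\sum_j\mathbb EZ_jZ_j^\top$ and $\sum_j\mathbb EZ_j^\top Z_j$ have norm at most $\sigma^2$. Then $\|\sum_j(Z_j-\mathbb EZ_j)\|=O(\sigma\sqrt\ell+R\ell)$ w.h.p.

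**Fact 2.2** (Lieb–Thirring [LT76]). For $A,B\succeq0$ and an integer $d\ge1$, $\mathrm{tr}(BAB)^d\le\mathrm{tr}(B^dA^dB^d)$.

**Fact 2.3** (Median). Given finitely many points in a normed space, their *median* is a point among them that centers the smallest ball containing more than half of them. If more than half of the points are within $r$ of $x$, then the median is within $3r$ of $x$. Indeed, its ball has radius at most $2r$ and contains one of those points.

### 2.3 Background on Weighted Low Rank Approximation

We use the model of [LLR16, SYYZ25], without their upper bound $\beta I$ in the third item.

**Assumption 2.4.** Let $M=M^*+N$, where $M^*=U\Sigma V^\top$ is a rank-$k$ SVD with $\|M^*\|\le1$. Let $W\in\mathbb R^{n\times n}_{\ge0}$.

1. *Incoherence.* $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le\nu:=\mu k/n$, where $1\le\mu\le n/k$.
2. *Spectral gap.* $E:=W-\mathbf 1\mathbf 1^\top$ satisfies $\|E\|\le\gamma n$.
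3. *Non-degeneracy.* $V^\top D_{W_{i,:}}V\succeq\alpha I$ and $U^\top D_{W_{:,i}}U\succeq\alpha I$ for all $i$, where $0<\alpha\le1$.

The algorithm receives $k,\mu,\alpha,\epsilon$ and the entries of $W$ and $M$ on the support of $W$. It does not know the noise level $\delta:=\|W\circ N\|$. The model is invariant under transposition, so we prove only one of each pair of symmetric statements.

**Definition 2.5.** A *flat basis* is a matrix $Q$ with at most $k$ orthonormal columns and $\|Q\|_{2,\infty}\le4\sqrt\nu$. A matrix is *flat* if its column and row spaces have flat bases.

## 3 Technical Overview

One entry of the residual $M-L$ costs $k$ operations, so a stage can afford about $\|W\|_0/k$ of them. It is tempting to sparsify $W$ and run an existing algorithm. This does not suffice. A sparse matrix with gap $\gamma$ has $\Omega(n/\gamma^2)$ nonzero entries (Lemma A.2), so if $W$ barely meets the gap condition, a sample of this size violates it. We therefore use the gap only for the original $W$, and use the samples only to estimate gradients and residuals.

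**Regression.** We split $\Delta$ into its components tangent and normal to the low rank matrices at $L$, as in [CR09]. The tangent components are found row by row with importance-sampled stochastic gradient descent (compare [NSW16]). Some rows have large Hessians. We detect them with $O(\log n)$ products of $W$ with vectors, and sample them more often. Other rows have singular Hessians. For these, we confine the iterates to an ellipsoid, learned by a preliminary ridge regression, on which strong convexity holds up to a small total defect.

**New directions.** The normal component contains the singular directions that $L$ has missed. An SVD of the sampled residual need not find them, because a few inaccurate rows can dominate its spectrum. We instead greedily subtract rank-one matrices whose factors have small entries, using an energy argument in the style of [FK99]. The entry bound tightens over time, and overused coordinates are retired. This keeps logarithms out of the gap condition.

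Each greedy step uses polylogarithmically many matrix-vector products. It combines three known ideas: diagonal scaling for Grothendieck factorization [Tro09], Schatten norm potentials from robust statistics [JLT20, DKPP23], and truncated Gaussian rounding [AN06].

**Incoherence.** Clipping rows is a standard way to maintain incoherence [CW15, LLR16]. We clip in a metric given by the singular values (compare the scaled projection of [TMC21]), and then discard the directions that moved too far. The error grows by a constant factor, whatever the condition number.

**Spectral error.** Sampling at rate $1/k$ multiplies the Frobenius error by $\sqrt k$. The added error is spread over the rows, however. One more gradient step replaces most of it by a sum of independent terms, whose spectral norm is a factor $\sqrt k$ smaller.

The outer loop, which halves an error bound while interleaving progress and repair steps, follows the design of [KLL+23].

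## 4 Our Results

Sections 4.1 and 4.2 describe one stage. Section 4.3 gives the main theorem, and Section 4.4 compares it with prior work.

### 4.1 Sampled Weighted Regression

**Setting 4.1.** Assumption 2.4 holds with $\alpha^2\ge\nu/4$, which loses no generality (Lemma A.2). The matrix $L$ is flat, with flat bases $P,Q$ of its column and row spaces (empty if $L=0$). The error $\Delta=M^*-L$ satisfies $\|\Delta\|_F\le\eta$. The parameters satisfy $p\in[1/k,1]$, $\chi\in\{\kappa\alpha,\kappa\alpha/\sqrt k\}$ and $\gamma\mu k\le\chi$. We put
$$\mathcal N(T)=(I-PP^\top)T(I-QQ^\top),\qquad\mathcal T=pk\|W\|_0+n\mu k^2/\chi^2 .$$
We are *above the noise floor* if $\chi=\kappa\alpha$ and $\sqrt{k/p}\,\delta\le\chi\eta$.

The error splits into three orthogonal parts:
$$\Delta=\Delta QQ^\top+PP^\top\Delta(I-QQ^\top)+\mathcal N(\Delta).\tag{1}$$

**Lemma 4.2.** *Above the noise floor, we can compute in time $\widetilde O(\mathcal T)$ a matrix $\widehat X$ with $\|\widehat X-\Delta Q\|_F=O(\kappa\eta)$ with probability at least $0.97$. The same holds for $\Delta^\top P$.*

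### 4.2 New Directions and Incoherence

**Lemma 4.3.** *Above the noise floor, we can compute in time $\widetilde O(\mathcal T)$ a matrix $Z$ of rank $O(k/\zeta^2)$ with $\|Z-\mathcal N(\Delta)\|_F=O(\zeta^{1/4}\eta)$ with probability at least $0.97$.*

**Lemma 4.4** (Flatten). *Given $L'$ of rank at most $k$, we can compute in time $O(nk^2)$ a flat matrix $L''$ with $\|L''-M^*\|_F\le7\|L'-M^*\|_F$.*

### 4.3 Main Result

For $j\in\{2,3\}$, let $\mathcal T_j=\min\{n\mu k^j/\alpha^2,\ \|W\|_0k\}$.

**Theorem 4.5** (Formal version of Theorem 1.1). *There is an absolute constant $c>0$ such that the following holds under Assumption 2.4, for every $\epsilon\in(0,0.1)$. In each part, the output $\widetilde M$ has rank at most $k$, and the error bound holds with probability at least $1-n^{-2}$.*

- ***Part 1.*** *Suppose that $\gamma\le c\alpha/(\mu k)$, and let $s\in[1,k]$. Algorithm 1 runs in time $\widetilde O((s\|W\|_0+\mathcal T_2)\log(1/\epsilon))$, and*
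$$\|\widetilde M-M^*\|_F\le O\Big(\frac{k}{\alpha\sqrt s}\Big)\|W\circ N\|+\epsilon .$$
- ***Part 2.*** *Suppose that $\gamma\le c\alpha/(\mu k^{1.5})$ and $\|W\circ N\|\le c\alpha\,\sigma_k(M^*)/k^{1.5}$. There is an algorithm with running time $\widetilde O((\|W\|_0+\mathcal T_3)\log(1/\epsilon))$ and*
$$\|\widetilde M-M^*\|\le O\Big(\frac{\sqrt k}{\alpha}\Big)\|W\circ N\|+\epsilon .$$

*In each part, its term $\mathcal T_j$ is $O(\|W\|_0)$ whenever $\|W\|_0\le n^2/2$ or $n\ge\mu k^j/\alpha^2$.*

A short example shows that more time cannot improve the error in Part 2.

**Proposition 4.6.** *Let $k\ge2$ and $\alpha\le1/2$. For every large enough power of two $n$, there are two instances with the same $W$, $M$ and $\delta>0$, both satisfying the hypotheses of Part 2, whose ground truths are at spectral distance at least $\sqrt k\,\delta/(3\alpha)$.*

### 4.4 Comparisons with Recent Works

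The table omits constants, logarithms and the additive $\epsilon$. Let $D_1$ be the largest row sum of $W$.

| | Upper bound on $\gamma$ | Error divided by $\delta$ | Time |
|---|---|---|---|
| [LLR16], SVD start | $\frac{\alpha}{\tau\mu k^2}\min\{\sqrt{n/(\mu D_1)},\tau^{-1/2}\}$ | $k\tau/\alpha$, spectral | SVD $+\ \Vert W\Vert_0k^2+nk^3$ |
| [SYYZ25] | $\alpha^{1.5}/(\mathrm{poly}(k,\tau,\mu)\,n^{1/6})$ | $k\tau/\alpha$, spectral | $\Vert W\Vert_0k+nk^3$ |
| Part 1, $s=1$ | $\alpha/(\mu k)$ | $k/\alpha$, Frobenius | $\Vert W\Vert_0+\mathcal T_2$ |
| Part 2 | $\alpha/(\mu k^{1.5})$ | $\sqrt k/\alpha$, spectral | $\Vert W\Vert_0+\mathcal T_3$ |

The proof in [SYYZ25] takes its polynomial to be at least $\mu^{1.5}k^2\tau^2$, and its noise hypothesis implies $\delta=O(\alpha^2\sigma_k(M^*)/(\sqrt\mu k^2))$. Up to absolute constants, its hypotheses therefore imply those of both parts. It also needs $\delta\ge1/\mathrm{poly}(n)$, which we do not. Our gap conditions are independent of $n$, as asked for in its conclusion.

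Bhojanapalli and Jain [BJ14] allow a gap of order $1/(\mu k)$ for noiseless Boolean weights on regular graphs, using nuclear norm minimization and a stronger incoherence condition. The subquadratic algorithm of [LLSS25] concerns a different regime, in which $W$ and $W\circ M$ have few distinct rows and columns.

For uniformly random observations, Kelner et al. [KLL+23] reach almost verification time. In the noiseless case, Cai, Lu and You [CLY26] and Hariri [Har26] use $\mu nk$ samples and $\mu nk^2$ time, up to logarithms. These results rely on the randomness of the pattern and do not cover a fixed $W$. Conversely, we do not improve their sample complexity.

## 5 Conclusion

Under a spectral gap, weighted low rank recovery can be a factor of $k$ faster than direct evaluation of its objective, while attaining the optimal spectral error. Our constants are large, and we make no claim about bit complexity or practical speed. We leave open whether the error of Part 2 is achievable in nearly linear time under the hypotheses of Part 1 alone.

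# Appendix

**Roadmap.** Appendix A collects deterministic tools and proves Lemma 4.4. Appendix B defines the sampling rates. Appendix C proves Lemma 4.2. Appendices D and E prove Lemma 4.3. Appendix F treats the spectral norm. Appendix G proves Theorem 4.5, and Appendix H proves Proposition 4.6.

## A Basic Definitions and Algebra Tools

### A.1 Properties of the Weight Matrix

The first lemma is a form of the mixing bounds in [BJ14, LLR16]. When applying it, note that $\gamma n\nu=\gamma\mu k$.

**Lemma A.1.** *Let $A,B,Y$ have $n$ rows, and let $a_i=\|A_{i,:}\|$. The following hold, also with $E^\top$ in place of $E$.*

1. *$E\circ(AB^\top)=D_aC$ for some $C$ with $\|C\|\le\gamma n\|B\|_{2,\infty}$.*
2. *$\|Y^\top(E\circ(AB^\top))\|_F\le\gamma n\|Y\|_{2,\infty}\|A\|_F\|B\|_{2,\infty}$.*
3. *$\sum_i\|A^\top D_{E_{i,:}}B\|_F^2\le\gamma^2n^2\|A\|_F^2\|B\|_{2,\infty}^2$.*

*Proof.* Write $A=D_aA'$ with $\|A'\|_{2,\infty}\le1$, and let $C=E\circ(A'B^\top)$. For unit vectors $x,y$,
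$$x^\top Cy=\langle D_xA',ED_yB\rangle\le\gamma n\|B\|_{2,\infty}.$$
This proves Part 1. Part 2 follows from $\|Y^\top D_aC\|_F\le\|D_aY\|_F\|C\|$. The sum in Part 3 equals $\|ER\|_F^2$, where $R$ has rows $A_{j,:}\otimes B_{j,:}$. ∎

**Lemma A.2.** *Suppose that Assumption 2.4 holds.*

1. *If $\|W\|_0\le n^2/2$, then $\|W\|_0\ge n/(8\gamma^2)$.*
2. *If $\gamma\mu k\le\alpha$ and $\alpha^2<\nu/4$, then $\alpha<1/2$, and the assumption also holds with $\alpha$ replaced by $1/2$.*

*Proof of Part 1.* Write $\|W\|_0=dn$. No row is zero, so $1\le d\le n/2$. The $\lfloor n/(2d)\rfloor\ge n/(4d)$ sparsest rows have at most $n/2$ nonzero entries in total. Thus $E$ has a submatrix with at least $n^2/(8d)$ entries, all equal to $-1$. Hence $\gamma^2n^2\ge n^2/(8d)$.

*Proof of Part 2.* We have $\alpha<1/2$ because $\nu\le1$. For a unit vector $x$, Cauchy–Schwarz gives
$$\Big|\sum_jE_{ij}(Vx)_j^2\Big|\le\gamma n\sqrt\nu\le\alpha/\sqrt\nu<1/2 .$$
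So $V^\top D_{W_{i,:}}V\succeq I/2$, and likewise for $U$. ∎

### A.2 Clipping to an Ellipsoid

**Lemma A.3.** *Let $S\succ0$ be diagonal, with sorted entries $s_j$ and dimension at most $k$. There is a map $\mathrm{Proj}_S$, computable in time $O(k)$, with the following properties. The point $x'=\mathrm{Proj}_S(x)$ satisfies $\|S^{-1}x'\|\le2\sqrt\nu$. For every $z$ with $\|S^{-1}z\|\le\sqrt\nu$, both $\|x'-z\|$ and $\|x'-x\|$ are at most $\|x-z\|$.*

*Proof.* If $\|S^{-1}x\|\le2\sqrt\nu$, return $x$. Otherwise find $t>0$ with
$$\sum_j\frac{s_j^2x_j^2}{\max(s_j^2,t)^2}=4\nu .$$
The left side is continuous and non-increasing, and it has the form $a+b/t^2$ between consecutive breakpoints. So one scan finds $t$.

Return $x'_j=s_j^2x_j/(s_j^2+t)$. Then $\rho:=\|S^{-1}x'\|\in[\sqrt\nu,2\sqrt\nu]$. Since $x-x'=tS^{-2}x'$, the point $x'$ is the Euclidean projection of $x$ onto $\{y:\|S^{-1}y\|\le\rho\}$. This convex set contains $z$. ∎

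*Proof of Lemma 4.4.* Let $L'=PSQ^\top$ be a compact SVD, and let $e=\|L'-M^*\|_F$. Apply $\mathrm{Proj}_S$ to each row of $PS$ and write the result as $\bar PS$. Then $\|\bar P\|_{2,\infty}\le2\sqrt\nu$. Put $F=\bar P-P$. Each row of $UU^\top PS$ is an admissible $z$ in Lemma A.3, so
$$\|FS\|_F\le\|(I-UU^\top)L'\|_F\le e .$$

Let the columns of $R$ be orthonormal eigenvectors of $F^\top F$ for all eigenvalues at most $1/4$, and let $\Pi=RR^\top$. All singular values of $\bar PR=PR+FR$ are at least $1/2$. Hence its range has a flat basis $P'$. Moreover,
$$\|(I-P'P'^\top)L'\|_F\le\|PS-\bar P\Pi S\|_F\le\|(I-\Pi)S\|_F+\|F\Pi S\|_F\le3e,$$
where the last step uses $I-\Pi\preceq4F^\top F$ and $\Pi F^\top F\Pi\preceq F^\top F$.

Construct $Q'$ symmetrically and return $L''=P'P'^\top L'Q'Q'^\top$. It is within $6e$ of $L'$. It is flat because passing to a subspace cannot increase the row norms of an orthonormal basis. ∎

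## B The Sampling Rates

We work in Setting 4.1. Let $q_j$ be the rows of $Q$, and put
$$H_i=Q^\top D_{W_{i,:}}Q,\qquad\beta_i=\|H_i-I\|_F .$$
Lemma A.1(3) gives
$$\sum_i\beta_i^2\le16\gamma^2n^2k\nu\le16\chi^2k/\nu\le16n.\tag{2}$$

**Lemma B.1.** *In time $\widetilde O(\|W\|_0+nk)$ we can find numbers $b_i$ such that, w.h.p., $1+\beta_i\le b_i\le1+2\beta_i$ for all $i$.*

*Proof.* For independent standard Gaussian vectors $g,g'$, the $i$-th entry of $E(Qg\circ Qg')$ is $g^\top(H_i-I)g'$. Its second moment is $\beta_i^2$, and its fourth moment is at most $9\beta_i^4$. A median of means of $O(\ell)$ squared samples therefore estimates every $\beta_i^2$ within a factor $1\pm1/2$. ∎

Define $b'_j$ symmetrically from $P^\top D_{W_{:,j}}P$. We condition on all these estimates being correct.

**Definition B.2.** For $(i,j)$ in the support of $W$, the *sampling rate* is
$$\lambda_{ij}=\ell^2\big(p+\nu\chi^{-2}W_{ij}(b_i+b_j')\big).$$

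By (2), $\sum_{ij}W_{ij}b_i\le\|W\|\,\|b\|\sqrt n=O(n^2)$. Hence
$$\sum_{ij}\lambda_{ij}=\widetilde O(\mathcal T/k),\qquad\frac{W_{ij}^2}{\lambda_{ij}}\le\frac{\chi^2}{\ell^2\nu}\cdot\frac{W_{ij}}{b_i+b'_j},\qquad\frac1{\lambda_{ij}}\le\frac1{\ell^2p}.\tag{3}$$

Let $U_\perp=(I-PP^\top)U$ and $V_\perp=(I-QQ^\top)V$. Their rows have norm at most $5\sqrt\nu$. Since $(I-PP^\top)L=0=L(I-QQ^\top)$,
$$\Delta(I-QQ^\top)=U\Sigma V_\perp^\top,\qquad\mathcal N(\Delta)=U_\perp\Sigma V_\perp^\top,\qquad\|U_\perp\Sigma\|_F,\ \|V_\perp\Sigma\|_F\le\eta.\tag{4}$$

**Lemma B.3.** *The numbers $v_i=\sum_jW_{ij}\Delta_{ij}^2/(b_i+b_j')$ satisfy $\sum_iv_i=O(\eta^2)$.*

*Proof.* It suffices to bound the sum separately for each part in (1). The first part contributes at most $\eta^2$ because $\|H_i\|\le b_i$, and the second part is symmetric. For $\Gamma=\mathcal N(\Delta)$,
$$\sum_{ij}W_{ij}\Gamma_{ij}^2=\|\Gamma\|_F^2+\big\langle U_\perp^\top(E\circ(U_\perp\Sigma V_\perp^\top)),\ \Sigma V_\perp^\top\big\rangle\le\eta^2+25\chi\eta^2,$$
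where the last step uses (4) and Lemma A.1(2) with $A=U_\perp\Sigma$. ∎

## C Sampled Regression Solvers

### C.1 Stochastic Gradients

Let $\xi_i$ be the rows of $\Xi=\Delta Q$. The objective for row $i$ and its gradient are
$$f_i(x)=\tfrac12\sum_jW_{ij}\big(\langle q_j,x\rangle-(M-L)_{ij}\big)^2,\qquad\nabla f_i(x)=H_i(x-\xi_i)-g_i .$$
Here $g_i$ is the $i$-th row of $G=(W\circ(U\Sigma V_\perp^\top+N))Q$. Since $V_\perp^\top Q=0$, Lemma A.1(2) and (4) give
$$\|G\|_F\le4\chi\eta+\sqrt k\,\delta.\tag{5}$$

Let $\Lambda_i=\sum_j\lambda_{ij}$ and $m_i=\lceil\Lambda_i+\ell^2/\chi^2\rceil$. A *stochastic gradient* draws $j$ with probability $\lambda_{ij}/\Lambda_i$ and returns
$$\widehat g=\frac{\Lambda_i}{\lambda_{ij}}W_{ij}\big(\langle q_j,x\rangle-\Delta_{ij}\big)q_j\;-\;\frac{\Lambda_i}{\lambda_{ij}}(W\circ N)_{ij}\,q_j .$$
We call the two summands the signal term and the noise term. The vector $\widehat g$ has mean $\nabla f_i(x)$. It is computable in time $O(k)$ because $\Delta+N=M-L$.

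Put $z_i=p^{-1}\sum_j(W\circ N)_{ij}^2\|q_j\|^2$. Every row and column of $W\circ N$ has norm at most $\delta$, so
$$\sum_iz_i\le k\delta^2/p,\qquad z_i\le16\nu\delta^2/p.\tag{6}$$
From (3), $\|q_j\|^2\le16\nu$ and $\|H_i\|\le b_i$, we get
$$\mathbb E\|\text{signal term}\|^2\le\frac{m_i}{\ell^2}\,32\chi^2(\|x\|^2+v_i),\qquad\mathbb E\|\text{noise term}\|^2\le\frac{m_i}{\ell^2}z_i.\tag{7}$$
Drawing $m_i$ stochastic gradients for every row takes total time $\widetilde O(\mathcal T)$.

**Lemma C.1.** *Let $a\in[\alpha,1]$, $\omega\in\{0,1\}$ and $\theta=\ell/(am_i)$. Let $\mathcal P$ be a map that never increases the distance to a point $x^\circ$. Suppose that every $x$ in the range of $\mathcal P$ satisfies*
$$\langle\nabla f_i(x)+\omega x,\ x-x^\circ\rangle\ge a\|x-x^\circ\|^2-e\|x-x^\circ\|.$$
*Start from $\mathcal P(0)$ and repeat $x\gets\mathcal P(x-\theta(\widehat g+\omega x))$ for $m_i$ steps. The result satisfies*
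$$\mathbb E\|x-x^\circ\|^2=O(a^{-2})\,y,\qquad\text{where } y=e^2+\chi^2\|x^\circ\|^2+\chi^2v_i+z_i .$$

*Proof.* Let $h=x-x^\circ$, and let $h^+$ be its value after one step. Twice the inner product above is at least $\frac32a\|h\|^2-2e^2/a$. By (7) and $m_i\chi^2/\ell^2\ge1$,
$$\mathbb E\|\widehat g+\omega x\|^2\le(m_i/\ell^2)\,O(\chi^2\|h\|^2+y).$$
Since $\theta^2m_i/\ell^2\le\theta/a$ and $\chi\le\kappa a$, it follows that
$$\mathbb E\|h^+\|^2\le(1-a\theta)\|h\|^2+O(\theta/a)\,y .$$
Unroll this recursion. The initial distance is at most $\|x^\circ\|$, and $(1-a\theta)^{m_i}\le\exp(-\ell)\le\kappa^2/(4n)\le\chi^2$. ∎

### C.2 Regression inside an Ellipsoid

For $S\succ0$, the procedure $\mathrm{Regress}(S)$ runs Lemma C.1 on every row, with $a=\alpha$, $\omega=0$ and
$$\mathcal P(x)=\mathrm{Proj}_S\big(x+(LQ)_{i,:}\big)-(LQ)_{i,:}.$$
We first rotate $Q$ so that $S$ is diagonal. The total time is $\widetilde O(\mathcal T)$.

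**Lemma C.2.** *Suppose that $X^\circ+LQ=URS$ for some $\|R\|\le1$, and that $\|(I-VV^\top)QS\|_F=O(\eta)$. Then the rows $\widehat x_i$ returned by $\mathrm{Regress}(S)$ satisfy*
$$\mathbb E\|\widehat x_i-\xi_i\|^2=O(\alpha^{-2})(u_i+z_i),\qquad\text{where }\sum_iu_i\le\chi^2\eta^2+k\delta^2+\|X^\circ-\Xi\|_F^2 .$$

*Proof.* Let $x_i^\circ$ be the rows of $X^\circ$. By Lemma A.3, $\mathcal P$ does not increase distances to $x_i^\circ$. Also, for $x$ in its range, $h=x-x_i^\circ$ satisfies $\|S^{-1}h\|\le3\sqrt\nu$.

Put $Q'=VV^\top Q$ and $Q''=Q-Q'$. Then
$$\begin{aligned}h^\top H_ih&=\|h\|^2+\sum_jE_{ij}(Q'h)_j^2+h^\top Q''^\top D_{E_{i,:}}(Q+Q')h\\&\ge\alpha\|h\|^2-e_i'\|h\|,\qquad e_i':=3\sqrt\nu\,\|(Q''S)^\top D_{E_{i,:}}(Q+Q')\|_F .\end{aligned}$$
The second step uses non-degeneracy, which bounds the middle term below by $(\alpha-1)\|Q'h\|^2\ge(\alpha-1)\|h\|^2$. Since $\|Q+Q'\|_{2,\infty}\le5\sqrt\nu$, Lemma A.1(3) gives $\|e'\|=O(\chi\eta)$.

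Next, $X^\circ-\Xi=URS-M^*Q$ has the form $UB$. The vectors $\nabla f_i(x_i^\circ)$ are the rows of
$$UB+(E\circ(UBQ^\top))Q-G .$$
By Lemma A.1(2), this matrix has Frobenius norm at most $(1+4\chi)\|X^\circ-\Xi\|_F+\|G\|_F$.

So Lemma C.1 applies to row $i$ with $e=e_i'+\|\nabla f_i(x_i^\circ)\|$. The claim follows from (5), Lemma B.3, the bound $\|X^\circ\|_F\le\eta+\|X^\circ-\Xi\|_F$, and the triangle inequality. ∎

### C.3 Learning the Ellipsoid

*Proof of Lemma 4.2.* First run Lemma C.1 on every row with $a=\omega=1$ and $\mathcal P$ the identity. Its hypothesis holds with $e=0$ at the ridge solution
$$r_i=(H_i+I)^{-1}(H_i\xi_i+g_i),\qquad\|r_i\|\le\|\xi_i\|+\|g_i\| .$$
Above the noise floor, (5), (6), Lemma B.3 and Markov's inequality show that, with probability $0.99$, the output $Y$ is within Frobenius distance $O(\chi\eta)$ of the matrix with rows $r_i$. In particular, $\|Y\|_F=O(\eta)$.

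Let $\Xi'$ have rows $\xi_i'=(H_i+I)^{-1}\xi_i$, so that $\|\Xi'\|_F\le\eta$. We have
$$2r_i-\xi_i=(H_i-I)\xi_i'+2(H_i+I)^{-1}g_i .$$
The first terms on the right are the rows of $(E\circ(\Xi'Q^\top))Q$. Hence Lemma A.1(2) and (5) give
$$\|U^\top(2Y-\Xi)\|_F=O(\chi\eta).\tag{8}$$

Set $X'=LQ+2Y$ and $S=(X'^\top X'+\frac{\eta^2}kI)^{1/2}$, and return $\widehat X=\mathrm{Regress}(S)$. We apply Lemma C.2 with $X^\circ=UU^\top X'-LQ$ and $R=U^\top X'S^{-1}$. Clearly $\|R\|\le1$. With $Q''=(I-VV^\top)Q$,
$$\|Q''S\|_F^2\le\|X'Q''^\top\|_F^2+\eta^2=\|-\Delta(I-VV^\top)+2YQ''^\top\|_F^2+\eta^2=O(\eta^2).$$
Finally, $X^\circ-\Xi=UU^\top(2Y-\Xi)$ is bounded by (8). Lemma C.2 and (6) now give $\mathbb E\|\widehat X-\Xi\|_F^2=O(\chi^2\eta^2/\alpha^2)=O(\kappa^2\eta^2)$. Markov's inequality completes the proof. ∎

## D Bilinear Maximization with Bounded Entries

For $B\in\mathbb R^{n\times n}$ and $\rho\in[1/(2n),1]$, define
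$$\mathrm{OPT}(B,\rho)=\sup\{\langle B,XY^\top\rangle:\ \|X\|_F,\|Y\|_F\le1,\ \ \|X\|_{2,\infty},\|Y\|_{2,\infty}\le\rho\}.$$

**Lemma D.1.** *With $\widetilde O(1)$ products of $B$ and $B^\top$ with vectors, and $\widetilde O(n)$ further time, we can find $x,y$ with $\|x\|,\|y\|\le1$ and $\|x\|_\infty,\|y\|_\infty\le\rho$ such that $x^\top By=\Omega(\mathrm{OPT}(B,\rho))$ w.h.p.*

*Proof.* Assume $B\neq0$. Let $\bar B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, $d=\lceil\log_2(2n)\rceil$ and $C_0=10^4$.

**The procedure.** For a guess $\theta>0$, start from $w=\mathbf 1\in\mathbb R^{2n}$ and run $O(\log^2(2n))$ rounds of the following.

1. Let $F=D_w^{-1/2}\bar BD_w^{-1/2}$, $s_i=(F^{2d})_{ii}$ and $\Phi=\mathrm{tr}F^{2d}$. Apply $F^d$ to $O(\ell)$ Gaussian vectors to obtain estimates $\widehat s_i\in[s_i,2s_i]$, which are valid w.h.p. Put $\phi=(\sum_i\widehat s_i)^{1/(2d)}$ and $\pi_i=\widehat s_i/\phi^{2d}$. Note that $\|F\|\le\phi\le2\|F\|$. Stop if $\phi<\theta$.
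2. Put $m=\theta/(\rho^2\phi)$ and $H=\{i:\pi_i\ge w_i/m\}$. Perform the rounding below $O(\ell)$ times.
3. Multiply $w_i$ by $2^{1/d}$ for every $i\in H$.

**Rounding.** For a standard Gaussian $g$, let $x=F^dg/\phi^d$ and $y=Fx/\phi$. Let $\bar x=0$ if $\|x\|^2>C_0$. Otherwise obtain $\bar x$ by zeroing the coordinates with $x_i^2>C_0w_i/m$. Put $x'=\rho\sqrt{m/C_0}\,D_w^{-1/2}\bar x$. Define $\bar y$ and $y'$ in the same way. Since $w_i\ge1$ and $\rho^2m\le1$, both $x'$ and $y'$ have norm at most $1$ and entries at most $\rho$ in magnitude.

**A round with $\sum_{i\in H}\pi_i\le1/C_0$ succeeds.** We have $\mathbb Ex_i^2,\mathbb Ey_i^2\le\pi_i$. The power mean inequality gives
$$\mathbb E\,x^\top Fy=\frac{\mathrm{tr}F^{2d+2}}{\phi^{2d+1}}\ge\frac{(2n)^{-1/d}\Phi^{1+1/d}}{\phi^{2d+1}}\ge\frac\phi8 .$$
If $\|x\|^2\le C_0$, a coordinate $i\notin H$ is zeroed only when $x_i^2>C_0\pi_i$. Gaussian fourth moments therefore give
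$$\mathbb E\|x-\bar x\|^2\le\frac3{C_0}+\sum_{i\in H}\pi_i+\sum_{i\notin H}\frac{3\pi_i}{C_0}\le\frac7{C_0},$$
and the same holds for $y$. Hence $\mathbb E\,\bar x^\top F\bar y\ge\phi/8-2\phi\sqrt{7/C_0}\ge\phi/16$.

Since $\bar x^\top F\bar y\le C_0\phi$ always, this quantity is at least $\phi/32$ with constant probability. In that case $x'^\top\bar By'\ge\theta/(32C_0)$. Splitting $x'$ and $y'$ into halves, one of the two cross terms gives a feasible pair for $B$ of value at least $\theta/(64C_0)$.

**Such a round occurs unless $\mathrm{OPT}=O(\theta)$.** Suppose that $\theta\ge\|B\|/\mathrm{poly}(n)$ and that every completed round has $\sum_{i\in H}\pi_i>1/C_0$. Step 3 replaces $F$ by $DFD$, where $D$ is diagonal and $D^{2d}$ equals $1/2$ on $H$ and $1$ elsewhere. Then
$$\mathrm{tr}(DFD)^{2d}\le\mathrm{tr}(DF^2D)^d\le\mathrm{tr}(D^{2d}F^{2d})\le\Big(1-\frac1{4C_0}\Big)\Phi .$$
The first step uses $D\preceq I$, the second uses Fact 2.2, and the last uses $s_i\ge\pi_i\Phi/2$.

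Every completed round has $\Phi\ge\theta^{2d}/2$, so the procedure stops in step 1 within $O(\log^2(2n))$ rounds. Also, $j$ rounds before the last completed one, $\phi\ge(\theta/2)\exp(j/(8C_0d))$. Each round increases $\sum_iw_i$ by at most $\frac1d\sum_{i\in H}w_i\le m/d$. Summing the geometric series gives $\sum_i(w_i-1)=O(\rho^{-2})$ at the end.

For feasible $X,Y$, let $Z$ be $X$ stacked on $Y$. At the end we have
$$2\langle B,XY^\top\rangle=\mathrm{tr}(Z^\top\bar BZ)\le\|F\|\sum_iw_i\|Z_{i,:}\|^2\le\theta\Big(2+\rho^2\sum_i(w_i-1)\Big)=O(\theta).$$

**Choosing $\theta$.** We have $\rho^2\|B\|\le\mathrm{OPT}\le\|B\|$, and the initial $\phi$ estimates $\|B\|$ within a factor of two. So one of $O(\log(2n))$ dyadic guesses is a small enough constant multiple of $\mathrm{OPT}$. Return the best pair found over all guesses. ∎

## E Recovering the Normal Component

We measure test matrices by the norm
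$$\|T\|_\sharp=\max\Big\{\|T\|_F,\ \frac{\|T\|_*}{\sqrt k},\ \max_{\|a\|\le1}\frac{\|D_aT\|_*}{\sqrt\nu},\ \max_{\|a\|\le1}\frac{\|TD_a\|_*}{\sqrt\nu}\Big\}.$$
For $\|a\|\le1$,
$$\|D_aXY^\top\|_*\le\|D_aX\|_F\|Y\|_F\le\|X\|_{2,\infty}\|Y\|_F.\tag{9}$$
Taking $X=P$ and $Y=T^\top P$, and arguing symmetrically for $Q$, gives $\|\mathcal N(T)\|_\sharp\le5\|T\|_\sharp$.

Call a matrix $C$ *negligible* if $|\langle C,T\rangle|\le O(\kappa\eta)\|T\|_\sharp$ for all $T$.

### E.1 A Sparse Proxy for the Residual

We use entrywise sparsification [AM07], followed by trimming in the spirit of [FO05].

**Lemma E.1.** *Above the noise floor, we can compute in time $\widetilde O(\mathcal T)$ a matrix $A$ such that, with probability at least $0.99$, $A$ has $\widetilde O(\mathcal T/k)$ nonzero entries and $A-\Delta$ is negligible.*

*Proof.* Let $A^0=W\circ(M-L)$. Where $\lambda_{ij}\ge1$, set $A_{ij}=A^0_{ij}$. Sample every other position of the support independently with probability $\lambda_{ij}$, and give it the value $a_{ij}=A^0_{ij}/\lambda_{ij}$. Then delete each sampled entry that is among the $\ell$ largest sampled entries, in magnitude, of both its row and its column. The size and time bounds follow from (3) and Markov's inequality.

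**Deterministic error.** By (4),
$$A^0-\Delta=E\circ(\Xi Q^\top)+E\circ(U\Sigma V_\perp^\top)+W\circ N .$$
By Lemma A.1(1), the inner products of these three terms with $T$ are at most $4\chi\eta\|T\|_\sharp$, $\chi\eta\|T\|_\sharp$ and $\sqrt k\,\delta\|T\|_\sharp$ in magnitude. So $A^0-\Delta$ is negligible.

**Sampling error.** From here on, consider only positions with $\lambda_{ij}<1$ and $a_{ij}\ne0$. Put $t_i^2=\sum_j\lambda_{ij}a_{ij}^2$ and $t_j'^2=\sum_i\lambda_{ij}a_{ij}^2$. The expected number of sampled entries in row $i$ with $|a_{ij}|>t_i$ is at most $1$. So w.h.p. there are at most $\ell$ such entries in every row, and likewise in every column. On this event, all sampled entries with $|a_{ij}|>\max(t_i,t_j')$ are deleted.

Restrict attention to positions with $t_i\ge t_j'$, and put $\bar a_{ij}=a_{ij}/t_i$. The numbers $\lambda_{ij}\bar a_{ij}^2$ sum to at most $1$ in every row and every column. On these positions, the matrix with entries $(A-A^0)_{ij}/t_i$ is a signed sum of three matrices.

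- The centered sample of the entries with $|\bar a_{ij}|\le1$. It has norm $O(\ell)$ w.h.p., by Fact 2.1.
- The deleted entries with $|\bar a_{ij}|\le1$. There are at most $\ell$ per row and column, so the norm is at most $\ell$.
- The means $\lambda_{ij}\bar a_{ij}$ of the entries with $|\bar a_{ij}|>1$. Their absolute row and column sums are at most $1$, so the norm is at most $1$.

The positions with $t_i<t'_j$ are symmetric. Thus $A-A^0=D_tC'+C''D_{t'}$ with $\|C'\|,\|C''\|=O(\ell)$. By (3), $\ell t_i\le\chi\sqrt{v_i/\nu}+\delta/\sqrt p$. Hence
$$|\langle D_tC',T\rangle|\le O(\ell)\|D_tT\|_*\le O\big(\chi\eta+\sqrt{k/p}\,\delta\big)\|T\|_\sharp=O(\kappa\eta)\|T\|_\sharp,$$
where the second step uses Lemma B.3. The term $C''D_{t'}$ is symmetric. ∎

### E.2 Greedy Pursuit

Let $k'\in[k,2k)$ be one less than a power of two. The procedure $\mathrm{Pursuit}(B)$ starts from $T_0=0$ and does the following for $t=1,\dots,k'$.

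1. Let $I_t=\{i:\sum_{t'<t}x_{t'}(i)^2\le K\nu\}$. Define $J_t$ likewise from the vectors $y_{t'}$.
2. Apply Lemma D.1, with $\rho=\sqrt{\nu/t}$, to the restriction of $B-T_{t-1}$ to $I_t\times J_t$. This gives $x_t,y_t$, which we may take to be supported on $I_t,J_t$.
3. Put $\theta_t=x_t^\top(B-T_{t-1})y_t\ge0$ and $T_t=T_{t-1}+\theta_tx_ty_t^\top$.

It returns $T=T_{k'}$ and $\mathcal E=\sum_t\theta_t^2$. We define $I_{k'+1}$ and $J_{k'+1}$ by the same rule.

**Lemma E.2.** *Let $B=R+C$, with $\|R\|_F\le\eta$ and $C$ negligible. If all calls to Lemma D.1 succeed, then:*

1. *$\|T\|_\sharp=O(\sqrt K\eta)$ and $\|R-T\|_F^2\le\|R\|_F^2-\mathcal E+O(\kappa\sqrt K\eta^2)$.*
2. *Every flat $F$ satisfies $\langle R,F\rangle\le O(\sqrt{\mathcal E}+\zeta\eta)\|F\|_F$.*

*Proof of Part 1.* We have $x_t^\top(R-T_{t-1})y_t=\theta_t-x_t^\top Cy_t$. Expanding $\|R-T_t\|_F^2$ and summing over $t$ gives
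$$z^2:=\|R-T\|_F^2+\mathcal E\le\|R\|_F^2+2\langle C,T\rangle.\tag{10}$$
By construction, $\sum_tx_t(i)^2\le2K\nu$ for every $i$, and likewise for the $y_t$. So (9) bounds the last two terms in $\|T\|_\sharp$ by $\sqrt{2K\mathcal E}$. Also $\|T\|_*\le\sqrt{2k\mathcal E}$ and $\|T\|_F\le\eta+z$. Thus $\|T\|_\sharp\le\eta+\sqrt{2K}z$. Since $\kappa\sqrt K\le1$, (10) forces $z=O(\eta)$. Both claims follow.

*Proof of Part 2.* Let $\|F\|_F=1$. Take an SVD $F=\bar UD_f\bar V^\top$ with $f_1\ge f_2\ge\cdots$, padded with zeros to $k'$ terms. Let $r$ range over the powers of two up to $k'$, and let $F_r$ collect the terms with index in $[r,2r)$. Put $e_r=\sqrt rf_r$. Since $f$ is non-increasing, $\sum_re_r^2\le2$.

Let $F_r'$ be $F_r$ restricted to $I_{2r}\times J_{2r}$, and let $F'=\sum_rF_r'$. We twice use the following consequence of Cauchy–Schwarz, valid for sequences indexed by powers of two:
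$$\sum_{r'\le r}\sqrt{r'/r}\;a_{r'}a'_r=O(\|a\|\|a'\|).\tag{11}$$

*The restriction changes little.* At most $2r/(K\nu)$ indices lie outside $I_{2r}$. These rows of $\bar U$ have total squared norm at most $32r/K$, and the same holds for $\bar V$ and $J_{2r}$. Hence
$$\|F_r-F_r'\|_*=O(rf_r/\sqrt K),\qquad\|F_r-F_r'\|\le2f_r .$$
For $r'\le r$, the inner product of $F_{r'}-F'_{r'}$ and $F_r-F'_r$ is therefore $O(K^{-1/2})\sqrt{r'/r}\,e_{r'}e_r$. By (11), $\|F-F'\|_F=O(K^{-1/4})=O(\zeta)$.

The matrix $F'$ arises from $\bar UD_f\bar V^\top$ by zeroing entries of $\bar U$ and $\bar V$. So $\|F'\|_*\le\sum_jf_j\le\sqrt k$, and (9) gives $\|F'\|_\sharp=O(1)$.

*The pursuit competes with $F'$.* We can write $F_r'=32rf_rXY^\top$, where $X,Y$ have Frobenius norm at most $1$ and rows of norm at most $\sqrt{\nu/(2r)}$. For $t\in[r,2r)$, this pair is feasible in step $t$ and is supported on $I_t,J_t$. Thus
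$$\langle B-T_{t-1},F_r'\rangle\le O(rf_r\theta_t),\qquad\langle T_{t-1},F_r'\rangle\le f_r\sum_{t'<2r}\theta_{t'} .$$
Put $\mathcal E_r=\sum_{r\le t<2r}\theta_t^2$. Adding the two bounds and averaging over $t\in[r,2r)$ gives
$$\langle B,F_r'\rangle\le O(f_r)\sum_{t<2r}\theta_t\le O(e_r)\sum_{r'\le r}\sqrt{r'/r}\,\sqrt{\mathcal E_{r'}} .$$
By (11), $\langle B,F'\rangle\le O(\sqrt{\mathcal E})$. The claim follows from
$$\langle R,F\rangle=\langle B,F'\rangle-\langle C,F'\rangle+\langle R,F-F'\rangle.\qquad∎$$

### E.3 Proof of Lemma 4.3

Let $B=\mathcal N(A)$, with $A$ from Lemma E.1, and let $\Gamma=\mathcal N(\Delta)$. Then $C=B-\Gamma$ is negligible, because $\langle C,T\rangle=\langle A-\Delta,\mathcal N(T)\rangle$. Start from $Z=0$ and run at most $\lceil8/\zeta^2\rceil+1$ rounds of the following.

- If $\langle B-Z,Z\rangle<-\zeta\eta^2$, set $Z\gets(1-\zeta/4)Z$.
- Otherwise compute $(T,\mathcal E)=\mathrm{Pursuit}(B-Z)$. If $\mathcal E\ge\zeta^2\eta^2$, set $Z\gets Z+\mathcal N(T)$. If not, stop.

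This uses $\widetilde O(k)$ matrix-vector products, each costing $\widetilde O(\mathcal T/k+nk)$. The total time is $\widetilde O(\mathcal T)$. We condition on the success of all calls to Lemma D.1.

**The loop stops.** Put $R=\Gamma-Z$, and note that $\mathcal N(R)=R$ throughout. We show by induction that each round that does not stop decreases $\|R\|_F^2$ by at least $\zeta^2\eta^2/8$.

The induction hypothesis gives $\|R\|_F\le\eta$ and $\|Z\|_F\le2\eta$. By Lemma E.2(1), it also gives $\|Z\|_\sharp=O(\zeta^{-4}\eta)$. Since $\kappa=\zeta^6$, we get $|\langle C,Z\rangle|\le\zeta\eta^2/4$.

In a shrinking round, $\langle R,Z\rangle\le-\frac34\zeta\eta^2$, so $\|R\|_F^2$ changes by at most $-\frac38\zeta^2\eta^2+\frac14\zeta^2\eta^2$. In a pursuit round, $\|R-\mathcal N(T)\|_F\le\|R-T\|_F$, and Lemma E.2(1) gives a decrease of at least $(\zeta^2-O(\zeta^4))\eta^2$. This completes the induction, so the stopping condition is reached.

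**The final error.** When the loop stops, $\langle R,Z\rangle\ge-2\zeta\eta^2$. By Lemma E.2(2), $\langle R,F\rangle\le O(\zeta\eta)\|F\|_F$ for every flat $F$.

Let $\Pi$ project onto the eigenvectors of $U_\perp^\top U_\perp$ with eigenvalue at least $\zeta$, and take the flat matrix $F=U\Pi\Sigma V^\top$. By (4),
$$\|F\|_F\le\frac{\|U_\perp\Sigma\|_F}{\sqrt\zeta}\le\frac\eta{\sqrt\zeta},\qquad\|\Gamma-\mathcal N(F)\|_F=\|U_\perp(I-\Pi)\Sigma V_\perp^\top\|_F\le\sqrt\zeta\,\eta .$$
Therefore
$$\|R\|_F^2=\langle R,F\rangle+\langle R,\Gamma-\mathcal N(F)\rangle-\langle R,Z\rangle=O(\sqrt\zeta\,\eta^2).\qquad∎$$

## F Bounding the Final Error in Spectral Norm

**Lemma F.1.** *In Setting 4.1, let $p=1/k$ and $\chi=\kappa\alpha/\sqrt k$. Suppose that $\nu k\le1$, and that $L$ has rank $k$ with $\sigma_k(L)\ge2\sqrt k\,\eta$. Put*
$$\psi=\eta/\sqrt k+\sqrt k\,\delta/\alpha .$$
*In time $\widetilde O(\mathcal T)$, and without knowing $\eta$, we can compute a matrix of rank $O(k)$ that is within spectral distance $O(\psi)$ of $M^*$ with probability at least $0.9$.*

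*Proof.* Weyl's inequality gives $\sigma_k(M^*)\ge\sqrt k\,\eta$. So by (4),
$$\|\mathcal N(\Delta)\|=\|(U_\perp\Sigma)\Sigma^{-1}(V_\perp\Sigma)^\top\|\le\eta/\sqrt k\le\psi .$$
By (1) and symmetry, it remains to estimate $\Xi$ to spectral error $O(\psi)$ with probability at least $0.96$.

**Regression.** Choose $P,Q$ so that $L=P\widehat\Sigma Q^\top$ is an SVD, and compute $\widehat X=\mathrm{Regress}(2\widehat\Sigma)$. Lemma C.2 applies with $X^\circ=\Xi$, because
$$\|M^*Q\widehat\Sigma^{-1}\|=\|P+\Delta Q\widehat\Sigma^{-1}\|\le2,\qquad\|(I-VV^\top)Q\widehat\Sigma\|_F=\|\Delta(I-VV^\top)\|_F\le\eta .$$
Together with (6), it shows that the errors $h_i=\widehat x_i-\xi_i$ satisfy
$$\mathbb E\|h_i\|^2\le u_i'+O(\nu\psi^2),\qquad\sum_iu_i'=O(\psi^2),\qquad\mathbb E\|\widehat X\|_F^2=O(k\psi^2).$$

**One gradient step.** For each row with $b_i\le2$, subtract from $\widehat x_i$ the average of $m_i$ fresh stochastic gradients at $\widehat x_i$. Leave the other rows unchanged. The new error has three parts.

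*The conditional mean.* In an updated row it is $(I-H_i)h_i+g_i$, and there $\beta_i\le1$. In any other row it is $h_i$, and there $\beta_i>1/2$. In both cases its norm is at most $2\min(1,\beta_i)\|h_i\|+\|g_i\|$. Its expected squared Frobenius norm is therefore
$$O\Big(\psi^2+\nu\psi^2\sum_i\beta_i^2+\|G\|_F^2\Big)=O(\psi^2),$$
where the last step uses (2), (5) and $\chi^2k\le1$.

*The centered signal terms.* By (7) and Lemma B.3, their expected squared Frobenius norm is $O(\chi^2)(\mathbb E\|\widehat X\|_F^2+\eta^2)=O(\psi^2)$.

*The centered noise terms.* Before centering, these are independent matrices of the form
$$Z=\frac{\Lambda_i}{m_i\lambda_{ij}}(W\circ N)_{ij}\,\mathbf e_iq_j^\top,$$
where $\mathbf e_i$ is a standard basis vector. Each has norm at most $4\sqrt\nu\,k\delta/\ell^2\le4\sqrt k\,\delta/\ell^2$. The sum of the $\mathbb EZZ^\top$ is diagonal, with entries at most $z_i/\ell^2\le16k\delta^2/\ell^2$. Also,
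$$\sum\mathbb EZ^\top Z\preceq\frac k{\ell^2}\sum_{ij}(W\circ N)_{ij}^2\,q_jq_j^\top\preceq\frac{k\delta^2}{\ell^2}I .$$
By Fact 2.1, this part has spectral norm $O(\sqrt k\,\delta)=O(\psi)$ w.h.p.

Applying Markov's inequality to the first two parts finishes the proof. ∎

## G Proof of Main Result

Take $c\le\kappa$ small enough. Increasing $\alpha$ preserves the hypotheses on $\gamma$ and $\delta$ and strengthens the conclusions. So by Lemma A.2(2), we may assume $\alpha^2\ge\nu/4$.

### G.1 Correctness

**Part 1.** Let $\eta_*=\sqrt{k/p}\,\delta/(\kappa\alpha)=k\delta/(\kappa\alpha\sqrt s)$. The iterate $L$ is always flat, and initially $\|L-M^*\|_F\le\sqrt k=\eta$.

Consider a stage with $\|L-M^*\|_F\le\eta$ and $\eta\ge\eta_*$. It is above the noise floor. By (1) and Lemmas 4.2 and 4.3, each candidate has error at most $\eta/100$ with probability at least $0.9$, since $\zeta$ is small. By a Chernoff bound and a union bound, a majority of the candidates are this accurate in all such stages, except with probability $n^{-2}/2$.

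The median then has error at most $0.03\eta$. Truncating it to rank $k$ at most doubles the error, and Flatten multiplies the error by at most $7$. So $\|L'-M^*\|_F\le\eta/2$. The update is accepted, and the invariant $\|L-M^*\|_F\le\eta$ holds after $\eta$ is halved.

If all stages have $\eta\ge\eta_*$, the final error is at most $\epsilon$. Otherwise, consider the first stage with $\eta<\eta_*$. It starts with error at most $\eta$, and the acceptance test limits all further movement to $2\eta+\eta+\cdots\le4\eta$. In both cases,
$$\|\widetilde M-M^*\|_F\le5\eta_*+\epsilon .$$

**Part 2.** If $\mathcal T_3=\|W\|_0k$, use Part 1 with $s=k$. Otherwise $n\mu k^3<n^2k$, so $\nu k<1$. Run Part 1 with $s=1$ and accuracy $\epsilon/(5\sqrt k)$. Its output $L$ is flat, and for small $c$,
$$\eta:=\|L-M^*\|_F\le\frac{5k\delta}{\kappa\alpha}+\frac\epsilon{5\sqrt k}\le\frac{\sigma_k(M^*)+\epsilon}{5\sqrt k}.$$
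Since $\sigma_k(M^*)\le\sigma_k(L)+\eta$, we get $4\sqrt k\,\eta\le\sigma_k(L)+\epsilon$.

If $\sigma_k(L)<\epsilon$, then $\eta\le\epsilon$, and we return $L$. Otherwise $\sigma_k(L)\ge2\sqrt k\,\eta$, and Lemma F.1 applies with $\psi=O(\sqrt k\,\delta/\alpha+\epsilon)$. Run it $O(\log n)$ times, take the median in spectral norm, and truncate to rank $k$. The error is $O(\psi)$, except with probability $n^{-2}/2$. Rescaling $\epsilon$ by a constant gives the claim. ∎

### G.2 Running Time

We abort any candidate computation that exceeds its budget $\widetilde O(\mathcal T)$, and use $L$ as that candidate. The time bounds then hold unconditionally, including below the noise floor. Distances, truncations and Flatten involve matrices of rank $O(k)$ and cost $O(nk^2)$ each.

Algorithm 1 has $O(\log(k/\epsilon))$ stages, each costing $\widetilde O(s\|W\|_0+n\mu k^2/\alpha^2)$. Lemma F.1 costs $\widetilde O(\|W\|_0+n\mu k^3/\alpha^2)$, and we use it only when $\mathcal T_3=n\mu k^3/\alpha^2$. There are two cases.

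- Suppose that $\|W\|_0\le n^2/2$. The gap hypothesis and Lemma A.2(1) give $n\mu k^j/\alpha^2\le n/\gamma^2\le8\|W\|_0$, with $j=2$ in Part 1 and $j=3$ in Part 2.
- Suppose that $\|W\|_0>n^2/2$. Then $\alpha^2\ge\nu/4$ gives $n\mu k^2/\alpha^2\le4n^2k\le8\|W\|_0k$. If also $n\ge\mu k^j/\alpha^2$, then $\mathcal T_j\le n^2\le2\|W\|_0$.

In both cases $n\mu k^2/\alpha^2=O(\mathcal T_2)$, and all the stated bounds follow. ∎

## H Optimality of the Error

*Proof of Proposition 4.6.* Let $h_1=\mathbf 1,h_2,\dots,h_k\in\{\pm1\}^n$ be distinct columns of a Sylvester–Hadamard matrix. Set $W_{ij}=\alpha$ if $2\le i\le k$ and $h_i(j)=1$, and set $W_{ij}=1$ otherwise. All weights are at least $\alpha$, so non-degeneracy holds for every ground truth. Also $\|E\|\le\|E\|_F\le\sqrt{kn}$, so we may take $\gamma=\sqrt{k/n}$.

For $2\le i\le k$, let the $i$-th row of $\Gamma$ be $\frac{1-\alpha}2h_1+\frac{1+\alpha}2h_i$, and let the other rows be zero. The nonzero rows of $W\circ\Gamma$ are the orthogonal vectors $\alpha h_i$. Hence
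$$\|W\circ\Gamma\|=\alpha\sqrt n,\qquad\|\Gamma\|\ge\frac{\|\Gamma h_1\|}{\sqrt n}=\frac{1-\alpha}2\sqrt{n(k-1)}\ge\frac{\sqrt{nk}}6 .$$

Take $M=\frac1{2n}\sum_{i\le k}h_ih_i^\top$, with ground truths $M\pm t\Gamma$ and noise $\mp t\Gamma$. The rows of both ground truths lie in the span of the $h_i$. For small $t>0$, both therefore have rank $k$, and by continuity they have norm at most $1$ and incoherence at most $2$. For large $n$ and small $t$, the hypotheses of Part 2 hold. Finally, $\delta=t\alpha\sqrt n$, and the two ground truths are at distance $2t\|\Gamma\|\ge\sqrt k\,\delta/(3\alpha)$. ∎

## References

- [AM07] D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. J. ACM, 2007.
- [AN06] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.
- [BJ14] S. Bhojanapalli, P. Jain. Universal matrix completion. arXiv:1402.2324.
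- [CLY26] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- [CR09] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.
- [CW15] Y. Chen, M. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.
- [DKPP23] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. arXiv:2305.02544.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- [FO05] U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. Random Struct. Algorithms, 2005.
- [GG11] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.
- [Har26] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
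- [JLT20] A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. arXiv:2006.06980.
- [KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.
- [LLR16] Y. Li, Y. Liang, A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. arXiv:1602.02262.
- [LLSS25] C. Li, Y. Liang, Z. Shi, Z. Song. When can we solve the weighted low rank approximation problem in truly subquadratic time? AISTATS, 2025.
- [LT76] E. Lieb, W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. Studies in Mathematical Physics, 1976.
- [NSW16] D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. Math. Program., 2016.
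- [SYYZ25] Z. Song, M. Ye, J. Yin, L. Zhang. Efficient alternating minimization with applications to weighted low rank approximation. ICLR, 2025. We refer to the corrected arXiv version.
- [TMC21] T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR, 2021.
- [Tro09] J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. SODA, 2009.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
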